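\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\allowdisplaybreaks

\title{\bf An Exponential Threshold for Universally Strategyproof\\ Envy-Free House Allocation with Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that each of $n$ agents must receive one of $m$ houses, and that utilities are integers between $0$ and $L$, where $L\ge 9$.
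When the utilities are known, $O(n^2L)$ houses guarantee an envy-free allocation with no subsidy.
We show that incentives make the required number of houses exponential.
For randomized mechanisms that are strategyproof and envy-free in every realization, and for large $n$, the number of houses needed to bring the worst-case expected subsidy down to $1/n^2$ is $L^{\Theta(n)}$.
When $m$ is polynomial in $n$, every such mechanism pays $\Omega(nL/\log^2 n)$ in expectation on some instance, which is nearly as much as giving $L$ to every agent.
The lower bounds assume no form of efficiency, anonymity, or computational tractability.
\end{abstract}

\section{Introduction}

In the house allocation problem, a planner has $m$ houses and must give one to each of $n\le m$ agents \citep{hylland1979}.
The allocation is \emph{envy-free} if every agent likes her own house at least as much as the house of any other agent \citep{foley1967}.
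Such an allocation need not exist, although its existence can be decided efficiently \citep{gan2019}.
A standard remedy is to supplement the houses with nonnegative payments, called \emph{subsidies} \citep{halpern2019}.

\citet{choo2024} proved that minimizing the total subsidy in house allocation is NP-hard.
Later work has treated binary utilities and few agent types \citep{dai2026}, as well as houses that arrive online \citep{teh2026}.
These results take the utilities as given.
\citet{choo2024} also observed that a deterministic mechanism which always pays exactly the minimum subsidy can be manipulated, and they proposed the study of strategic behavior as a next step.
Their observation leaves open how much more a strategyproof mechanism has to pay.

To put this question in context, let the utilities be integers between $0$ and $L$.
The planner has two resources with which to remove envy.
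The first is money.
Giving $L$ to every agent and then charging Vickrey--Clarke--Groves (VCG) prices is envy-free and strategyproof \citep{leonard1983,sun2003}, but it may cost $nL$.
The second is spare houses, since a contested house can be left empty.
Once $m\ge n(nL+2)$, every instance has an envy-free allocation with no subsidy at all (Proposition~\ref{prop:known}).
Can a strategyproof mechanism, with the help of randomization, also use spare houses in place of money?
If so, how many does it need?

We show that it can, and that it needs exponentially many.
Let $\Sub(n,m,L)$ be the optimal worst-case expected total subsidy among randomized mechanisms that are strategyproof and envy-free in every realization.
For $L\ge 9$ and an absolute constant $c>0$, we prove that
\begin{align*}
\Sub(n,m,L) &\ge \frac{c\,nL}{m^{1200/n}\log^2 m} &&\text{if } m\le L^{n/2400}, \\
\Sub(n,m,L) &\le \frac{n^3L\,(L+1)^n}{m} &&\text{for all } m.
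\end{align*}
The first bound is our main result (Theorem~\ref{thm:lower}).
It says that when $m$ is polynomial in $n$, no such mechanism improves on the cost $nL$ by more than a factor of $O(\log^2 n)$, even if every instance can be made envy-free at no cost.
The second bound (Theorem~\ref{thm:upper}) comes from a new mechanism.
Together, they show that $L^{\Theta(n)}$ houses are necessary and sufficient for an expected subsidy of $1/n^2$ when $n$ is large.
For real utilities in $[0,1]$, the lower bound takes the form $\Omega(n\,m^{-1200/n}/\log^2 m)$ and holds for all $m\ge n\ge 2$.
We have not tried to optimize the constants.

The lower bound rests on the following property of strategyproof and envy-free mechanisms.
If a set of houses is left empty when a large group of agents wants it, then it is also left empty when just two of them want it, unless the mechanism pays on one of a few intermediate profiles.
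We let many pairs of agents each rule out a set in this way, until too few houses remain in a set that the mechanism is obliged to use.

Three lines of research are close to ours.
To our knowledge, none of them gives a comparable lower bound for randomized mechanisms that may choose freely which houses to leave empty.
\begin{itemize}
\item In assignment markets, minimum competitive prices yield a strategyproof and envy-free mechanism \citep{leonard1983,demange1985}.
\citet{sun2003} and \citet{andersson2008} studied the version with an upper limit on the compensation attached to each object, and \citet{svensson2009} gave a characterization under coalitional strategyproofness.
We require only individual strategyproofness and use no characterization.

\item When agents may receive several goods, worst-case subsidies were studied by \citet{halpern2019} and \citet{brustle2020}.
The work closest to our question is that of \citet{goko2024}, who designed truthful and envy-free mechanisms with limited subsidy.
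Their lower bounds concern mechanisms that maximize welfare.
In our setting, giving up welfare is precisely what makes small subsidies possible.

\item Strategyproof house allocation without money has been studied under envy-freeness of \emph{lotteries} \citep{shende2020}.
We instead require the realized outcome to be envy-free.
\end{itemize}

\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$, and take all logarithms to base $2$.
The set of agents is $N=[n]$ and the set of houses is $H=\{h_1,\dots,h_m\}$, where $m\ge n\ge 2$.
Agent $i$ has a utility function $u_i:H\to\{0,1,\dots,L\}$; we say so explicitly when real utilities are allowed.
A \emph{profile} is a list $\bu=(u_1,\dots,u_n)$.
We denote the indicator function of $A\subseteq H$ by $\one_A$, and abbreviate $S\setminus\{i\}$ to $S-i$.

An \emph{outcome} $(\mathbf a,\mathbf s)$ consists of distinct houses $a_1,\dots,a_n$ and real subsidies $s_1,\dots,s_n\ge0$.
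It gives agent~$i$ a utility of $u_i(a_i)+s_i$, and it is \emph{envy-free} if $u_i(a_i)+s_i\ge u_i(a_j)+s_j$ for all $i,j\in N$.

\begin{definition}
A \emph{deterministic mechanism} maps each reported profile to an outcome.
It is \emph{envy-free} if the outcome is always envy-free for the reported profile.
It is \emph{strategyproof} if, whatever the other agents report, no agent can obtain a higher utility than she does by reporting truthfully.
\end{definition}

\begin{definition}
A \emph{universally strategyproof and envy-free mechanism} is a probability distribution over deterministic mechanisms that are strategyproof and envy-free.
Its \emph{cost} is the supremum, over all profiles, of the expectation of $\sum_{i\in N}s_i$.
We write $\Sub(n,m,L)$ for the infimum of the costs of such mechanisms.
\end{definition}

This is the notion of randomized truthfulness used by \citet{nisan2001}.
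Before turning to it, we record that polynomially many houses suffice in the absence of incentives.
The proof adapts the familiar analysis of round-robin picking; see, e.g., \citet{caragiannis2019}.

\begin{proposition}\label{prop:known}
If $m\ge n(nL+2)$, then every profile admits an envy-free outcome with zero subsidy.
\end{proposition}

\begin{proof}
Run $nL+2$ rounds, in each of which every agent in turn picks a best remaining house.
The value of an agent's pick never increases from one round to the next, and it decreases at most $L$ times.
Hence there are two consecutive rounds between which no agent's value decreases.
Every house picked in the second of these rounds was available throughout the first.
The picks of the second round therefore form an envy-free allocation.
\end{proof}

However, the fact that no subsidy is needed does not mean that a mechanism can do without it.

\begin{example}
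Let $n=2$ and $m=4$, with $u_1=(3,2,1,0)$ and $u_2=(3,2,0,1)$.
The only allocation that is envy-free without subsidy is $(h_3,h_4)$.
If agent~$1$ reports $(2,3,0,1)$ instead, the only such allocation is $(h_2,h_1)$, which she prefers.
A strategyproof and envy-free mechanism must therefore pay on at least one of the two profiles.
\end{example}

\section{Lower Bound}

In this section, we prove our main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $L\ge 9$ and $2\le n\le m\le L^{n/2400}$,
\[
\Sub(n,m,L)\ \ge\ \frac{c\,nL}{m^{1200/n}\log^2 m}.
\]
\end{theorem}

A mechanism for real utilities in $[0,1]$ can be restricted to the multiples of $1/L$.
Taking $L=m^{2400}$ and rescaling, we obtain the following consequence.

\begin{corollary}\label{cor:real}
For all $m\ge n\ge2$, every universally strategyproof and envy-free mechanism for real utilities in $[0,1]$ has cost at least $c\,n\,m^{-1200/n}/\log^2m$.
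\end{corollary}

We first prove a version with two free parameters, which we choose in Section~\ref{sec:parameters}.

\begin{proposition}\label{prop:lower}
Let $\ell\ge2$ be an even integer and $d\ge64$ an integer.
If $n\ge 8d$ and $m\le \ell^{d/64}$, then
\[
\Sub(n,m,3\ell+3)\ \ge\ \frac{n}{640\,d\,\ell\,\log(16m^2\ell)}.
\]
\end{proposition}

Fix such $\ell$ and $d$, and put $g=\ell+1$, so that utilities range from $0$ to $3g$.

\subsection{Houses That Stay Empty}

Throughout this subsection, we fix a deterministic mechanism that is strategyproof and envy-free.
Let $\beta(\bu)$ be the largest subsidy that it pays to an agent at the profile $\bu$, and call $\bu$ \emph{cheap} if $\beta(\bu)<1$.
We say that $\bu$ \emph{uses} a set $A\subseteq H$ if some house of $A$ is allocated at $\bu$.

A set $A$ is a \emph{$\gamma$-top set} of a utility function $x$ if $x(h)\ge x(h')+\gamma$ for all $h\in A$ and $h'\notin A$.
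A $1$-top set is simply called a \emph{top set}.
The first lemma is an analog of the invariance properties of strategyproof ordinal mechanisms \citep{mennle2021}.

\begin{lemma}\label{lem:top}
Suppose that $A$ is a $\gamma$-top set of $u_i$ and that $\beta(\bu)<\gamma$.
\begin{itemize}
\item[(a)] If $\bu$ uses $A$, then agent $i$ receives a house in $A$.
\item[(b)] Let $\bu'$ differ from $\bu$ only in the report of agent $i$.
If $A$ is a $\gamma$-top set of $u'_i$ and $\beta(\bu')<\gamma$, then $\bu$ uses $A$ if and only if $\bu'$ does.
\end{itemize}
\end{lemma}

\begin{proof}
An agent with $\gamma$-top set $A$ strictly prefers any house in $A$, with any subsidy, to a house outside $A$ with a subsidy below $\gamma$.
Part (a) thus follows from envy-freeness.
For (b), suppose that exactly one of the two profiles uses $A$.
By (a), agent $i$ receives a house in $A$ at that profile.
She can then profitably misreport at the other one, a contradiction.
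\end{proof}

Lemma~\ref{lem:top} assumes that the subsidies are small at both profiles.
In the next situation, it is enough to know this at one of them.

\begin{lemma}\label{lem:flat}
Let $\bu$ and $\bu'$ differ only in the report of agent $i$, where both $u_i$ and $u'_i$ are at least $1$ on $A$ and zero outside $A$.
If $\bu$ is cheap and does not use $A$, then the same holds for $\bu'$.
\end{lemma}

\begin{proof}
At $\bu$, agent $i$ has utility less than $1$.
Suppose that she receives house $h$ and subsidy $s$ at $\bu'$.
Strategyproofness gives $u_i(h)+s<1$, so $h\notin A$ and $s<1$.
Her utility at $\bu'$ is therefore less than $1$ as well.
Since she envies nobody, no agent receives a house in $A$ or a subsidy of at least $1$.
\end{proof}

We now come to the key step: a set that is left empty remains so when one of the agents who want it loses interest.
The proof passes through a long sequence of profiles, but only one profile has to be assumed cheap.
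This is what will make the lemma useful against randomized mechanisms.

\begin{lemma}\label{lem:leave}
Let $G$ be a set of at least two agents, and let $i\notin G$.
Suppose that all agents in $G\cup\{i\}$ report $3g\one_A$ at $\bu$, and that $\bu$ is cheap and does not use $A$.
Obtain $\bu'$ by changing the report of agent $i$ to any function $w$ with values at most $\ell$.
Then $\bu'$ does not use $A$.
\end{lemma}

\begin{proof}
The reports outside $G\cup\{i\}$ stay fixed throughout.
Let $\mathcal X$ be the set of utility functions that take values in $\{g,2g,3g\}$ on $A$ and are zero elsewhere.
We first claim that
\begin{equation}\label{eq:small}
\text{if $i$ reports $w$ and each agent in $G$ reports a function in $\mathcal X$, then all subsidies are below $g$.}
\end{equation}
Indeed, start from $\bu$ and let the agents in $G$ switch, one at a time, to their reports in $\mathcal X$.
By Lemma~\ref{lem:flat}, the resulting profile is cheap and does not use $A$, so agent $i$ has utility less than $1$ there.
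By strategyproofness, her subsidy is less than $1$ when she then reports $w$.
Measured by $w$, her utility is thus less than $\ell+1=g$, and envy-freeness yields \eqref{eq:small}.

From now on, agent $i$ reports $w$.
For $C\subseteq A$, let $x_C\in\mathcal X$ be equal to $3g$ on $C$ and to $g$ on $A\setminus C$, and let $\bu^C$ be the profile in which all agents in $G$ report $x_C$.
Note that $\bu^A=\bu'$.

Suppose that $\bu^C$ uses $C$, and take any $h\in C$.
Let $y\in\mathcal X$ be obtained from $x_C$ by lowering the value of $h$ to $2g$.
Both $C$ and $C-h$ are $g$-top sets of $y$.
Let the agents in $G$ switch from $x_C$ to $y$ one at a time.
By \eqref{eq:small} and Lemma~\ref{lem:top}, the resulting profile uses $C$, and every agent in $G$ receives a house in $C$.
As $|G|\ge2$, this profile also uses $C-h$.
Next, let these agents switch from $y$ to $x_{C-h}$ one at a time.
By \eqref{eq:small} and Lemma~\ref{lem:top}(b), the profile $\bu^{C-h}$ uses $C-h$.

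If $\bu'$ used $A$, repeating this step would show that $\bu^\emptyset$ uses the empty set, which is impossible.
\end{proof}

Call agents $1,\dots,4d$ \emph{active}, and the remaining agents \emph{indifferent}.
In the rest of the proof of Proposition~\ref{prop:lower}, the indifferent agents always report the zero function.
For $A\subseteq H$, let $\mathbf z^A$ be the profile in which every active agent reports $3g\one_A$.
We call $A$ \emph{open} if $\mathbf z^A$ uses $A$, and \emph{closed} otherwise.
Thus $H$ is open and $\emptyset$ is closed.
We do not assume that supersets of open sets are open.

\begin{lemma}\label{lem:lists}
Let $\bu$ be a profile in which all values are at most $\ell$.
\begin{itemize}
\item[(a)] Suppose that $A$ is a top set of two active agents.
There is a list of $4d+1$ profiles such that, if all of them are cheap and $A$ is closed, then $\bu$ does not use $A$.
\item[(b)] Suppose that $A\subseteq T$ and that $T$ is a top set of every active agent.
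There is a list of $8d+1$ profiles such that, if all of them are cheap and $A$ is open, then every active agent receives a house in $T$ at $\bu$.
\end{itemize}
Neither list depends on the mechanism.
\end{lemma}

\begin{proof}
For (a), go from $\mathbf z^A$ to $\bu$ by changing the reports of the active agents one at a time, in a fixed order that puts the two given agents last.
List all profiles on the way, including the endpoints.
The first profile does not use $A$.
Each of the first $4d-2$ changes preserves this property by Lemma~\ref{lem:leave}, with $G$ consisting of the two given agents.
The last two changes preserve it by Lemma~\ref{lem:top}(b).

For (b), start from $\mathbf z^A$ and change the reports of the active agents one at a time to $\one_A+\one_T$, which has both $A$ and $T$ as top sets.
Then change them one at a time to their reports in $\bu$, and again list all profiles on the way.
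By Lemma~\ref{lem:top}(b), the middle profile uses $A$, and hence $T$.
By the same lemma, $\bu$ uses $T$.
Lemma~\ref{lem:top}(a) completes the proof.
\end{proof}

\subsection{A Random Instance}

A \emph{block of rate $\lambda$} is a random subset of $H$ that contains each house independently with probability $1-e^{-\lambda}$.
Given a deterministic mechanism, we say that a sequence $(B_1,\dots,B_\ell)$ of subsets of $H$ is \emph{pinned at} $t\in[\ell]$ if
\[
B_1\cup\dots\cup B_{t-1}\text{ is closed},\qquad
B_1\cup\dots\cup B_{t}\text{ is open},\qquad
B_{t+1}\cup\dots\cup B_\ell\text{ is closed}.
\]
The sequence is \emph{pinned} if it is pinned at some $t$.

Let $\Lambda$ be the set of integer powers of $2$ in the interval $[1/(4m\ell),\,2m]$, so that $|\Lambda|\le\log(16m^2\ell)$.
The next lemma chooses a rate by a doubling argument of the kind used for threshold functions \citep{bollobas1987}.

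\begin{lemma}\label{lem:pinned}
For every deterministic mechanism, there is $\lambda\in\Lambda$ such that a sequence of $\ell$ independent blocks of rate $\lambda$ is pinned with probability at least $1/8$.
\end{lemma}

\begin{proof}
For independent blocks $B_1,B_2,\dots$ of rate $\lambda$, let $\tau$ be the least $t$ for which $B_1\cup\dots\cup B_t$ is open, and put $p_\lambda(t)=\Pr[\tau\le t]$.
Since $\emptyset$ is closed, we have $\tau\ge1$ and $p_\lambda(\ell)\le m\ell\lambda$.
Since $H$ is open, we have $p_\lambda(\ell)\ge 1-me^{-m}\ge1/2$ whenever $\lambda\ge m$.
Hence there is a smallest integer power $\lambda$ of $2$ with $p_\lambda(\ell)\ge1/4$, and it belongs to $\Lambda$.
The union of two independent blocks of rate $\lambda/2$ is a block of rate $\lambda$, so
\[
p_\lambda(\ell/2)\le p_{\lambda/2}(\ell)<1/4.
\]

The sequence is pinned at $t$ if $\tau=t$ and $B_{t+1}\cup\dots\cup B_\ell$ is closed.
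These two events are independent, and the second fails with probability at most $p_\lambda(\ell-t)$.
The probability of being pinned is therefore at least
\[
p_\lambda(\ell)-\sum_{t=1}^{\ell}\Pr[\tau=t]\,p_\lambda(\ell-t).
\]
The terms with $t\le\ell/2$ add up to at most $p_\lambda(\ell/2)\,p_\lambda(\ell)$, and so do the terms with $t>\ell/2$.
We are left with at least $p_\lambda(\ell)\,(1-2p_\lambda(\ell/2))\ge1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For each $\lambda\in\Lambda$, we construct a random profile $\bu$ whose distribution does not depend on the mechanism.
First, draw a block $T$ of rate $\ell\lambda$.
Given $T$, independently for each $r\in[d]$, draw $(B_{r,1},\dots,B_{r,\ell})$ as a sequence of $\ell$ independent blocks of rate $\lambda$ conditioned on having union $T$.
Unconditionally, each of these $d$ sequences has the distribution in Lemma~\ref{lem:pinned}.
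Define
\[
A_{r,t}=B_{r,1}\cup\dots\cup B_{r,t}
\qquad\text{and}\qquad
A'_{r,t}=B_{r,t+1}\cup\dots\cup B_{r,\ell}
\qquad (0\le t\le \ell).
\]
The profile has three classes of agents, of which the first two are active.
\begin{itemize}
\item \textbf{Forward Agents}: For each $r\in[d]$, two agents report $\sum_{t=1}^{\ell}\one_{A_{r,t}}$.
Every $A_{r,t}$ is a top set of these agents.
\item \textbf{Backward Agents}: For each $r\in[d]$, two agents report $\sum_{t=0}^{\ell-1}\one_{A'_{r,t}}$.
Every $A'_{r,t}$ is a top set of these agents.
\item \textbf{Indifferent Agents}: The other $n-4d\ge n/2$ agents report zero.
\end{itemize}
All values are at most $\ell$, and $T=A_{r,\ell}=A'_{r,0}$ is a top set of every active agent.

\medskip
\emph{The sequences rarely overlap much.}
Call the instance \emph{exceptional} if there are a set $R\subseteq[d]$ with $|R|\ge d/32$, indices $(t_r)_{r\in R}$, and $4d$ distinct houses such that, for every $r\in R$, each of these houses belongs to $B_{r,t_r}$ and to no other block of sequence $r$.
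Given $T$, the index sets $\{t: h\in B_{r,t}\}$ are independent over all pairs $(h,r)$.
By symmetry, each of them equals a prescribed singleton with probability at most $1/\ell$.
Using $m\le\ell^{d/64}$ and $d\ge64$, we find that the instance is exceptional with probability at most
\[
(\ell+1)^d\bigl(m\,\ell^{-d/32}\bigr)^{4d}\ \le\ (\ell+1)^d\,\ell^{-4d}\ \le\ (3/16)^d\ <\ 1/32.
\]

\medskip
\emph{Every deterministic mechanism pays.}
For $r\in[d]$ and $t\in[\ell]$, take the lists of Lemma~\ref{lem:lists}(a) for $A_{r,t-1}$ and $A'_{r,t}$, and the list of Lemma~\ref{lem:lists}(b) for $A_{r,t}\subseteq T$.
The profiles on these lists, over all $t$, are the \emph{tests} of $r$.
There are at most $\ell(16d+3)\le20d\ell$ of them, and they do not depend on the mechanism.

Fix a deterministic mechanism that is strategyproof and envy-free.
Say that $r$ \emph{fails} if one of its tests is not cheap.
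Suppose that sequence $r$ is pinned at $t_r$ and that $r$ does not fail.
By Lemma~\ref{lem:lists}, the $4d$ houses that the active agents receive at $\bu$ all lie in
\[
T\setminus\bigl(A_{r,t_r-1}\cup A'_{r,t_r}\bigr).
\]
In other words, each of them belongs to $B_{r,t_r}$ and to no other block of sequence $r$.
Unless the instance is exceptional, this happens for fewer than $d/32$ values of $r$.

Let $f_\lambda$ be the expected fraction of indices $r$ that fail when the rate is $\lambda$.
At the rate given by Lemma~\ref{lem:pinned}, the expected fraction of pinned sequences is at least $1/8$.
By the preceding paragraphs, it is at most $f_\lambda+1/32+1/32$.
Consequently,
\begin{equation}\label{eq:fail}
\sum_{\lambda\in\Lambda}f_\lambda\ \ge\ \frac1{16}.
\end{equation}

\medskip
\emph{Averaging over the mechanism.}
Consider a universally strategyproof and envy-free mechanism with cost $\sigma$.
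By envy-freeness, every indifferent agent receives the largest subsidy.
A test that is not cheap thus has total subsidy at least $n/2$.
By Markov's inequality, any fixed test is cheap except with probability at most $2\sigma/n$.
Taking the expectation of \eqref{eq:fail} over the mechanism and applying a union bound over the tests, we get
\[
\frac1{16}\ \le\ |\Lambda|\cdot 20d\ell\cdot\frac{2\sigma}{n}.
\]
This is the claimed bound.
\end{proof}

\subsection{Choice of Parameters}\label{sec:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $n<1200$, so that $m\le L$.
Let all agents have utility $(k-1)\lfloor L/m\rfloor$ for house $h_k$.
Every envy-free outcome has a subsidy of at least $\lfloor L/m\rfloor\ge L/(2m)$.
Since $m^{1200/n}\ge m$, the theorem holds in this case for any $c\le1/2400$.

Now let $n\ge1200$, and put $\rho=m^{600/n}>1$.
Let $\ell$ be the smallest even integer that is at least $\rho$, and let $d=\lceil 64\log m/\log\ell\rceil$, so that $m\le\ell^{d/64}$.
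We have $2\le\ell\le2\rho\le2\sqrt m\le m$, which gives $64\le d\le65\log m$.
Moreover, $\ell\ge\rho$ gives $d\le 64n/600+1\le n/8$.
Thus Proposition~\ref{prop:lower} applies.

Next, we check that $L\ge3\ell+3$.
If $\rho\le2$, then $\ell=2$ and this is the assumption $L\ge9$.
If $\rho>2$, then the assumption on $m$ gives $L\ge\rho^4\ge3\rho+9\ge3\ell+3$.
Hence $\kappa=\lfloor L/(3\ell+3)\rfloor$ satisfies $\kappa\ge L/(6\ell+6)\ge L/(9\ell)$.

A mechanism for utilities up to $L$ yields one for utilities up to $3\ell+3$ if we multiply the reports by $\kappa$ and divide the subsidies by $\kappa$.
As $\log(16m^2\ell)\le4\log m$, we conclude that
\[
\Sub(n,m,L)\ \ge\ \frac{L}{9\ell}\cdot\frac{n}{640\cdot65\log m\cdot\ell\cdot4\log m}.
\]
The theorem follows because $\ell^2\le4\rho^2=4m^{1200/n}$.
\end{proof}

\section{Upper Bound}

We now show that exponentially many houses are enough.
Two houses have the same \emph{type} at a profile if every agent values them equally.

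\begin{theorem}\label{thm:upper}
For all $m\ge n\ge 2$, there is a universally strategyproof and envy-free mechanism for real utilities in $[0,L]$ that never pays an agent more than $L$, and whose expected total subsidy is at most $n^3LK/m$ on every profile with at most $K$ house types.
In particular,
\[
\Sub(n,m,L)\ \le\ \frac{n^3L\,(L+1)^n}{m}.
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
For all sufficiently large $n$ and all $L\ge9$, we have $\Sub(n,m,L)>1/n^2$ if $n\le m\le L^{n/2400}$, and $\Sub(n,m,L)\le1/n^2$ if $m\ge n^5(L+1)^{n+1}$.
\end{corollary}

\begin{proof}
In the first range, $m^{1200/n}\le\sqrt L$ and $\log m\le n\log L$.
Theorem~\ref{thm:lower} therefore gives a lower bound of $c\sqrt L/(n\log^2L)$, which is $\Omega(1/n)$ uniformly in $L$.
The second claim follows from Theorem~\ref{thm:upper}.
\end{proof}

The mechanism draws a shortlist $P$ of $n$ houses.
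If each house in $P$ has many copies in $H$, agents who want the same house can be served by copies, and no money is needed.
The difficulty lies in the remaining profiles.
We cannot just switch to VCG with an upfront subsidy on those profiles, because an agent could trigger the switch in order to collect the subsidy.
Instead, we offer each agent a menu computed from the other agents' reports, and raise the subsidies in this menu only until the others have enough options.

Fix a set $P\subseteq H$ with $|P|=n$, and a profile with values in $[0,L]$.

\subsection{The Menus}

For a vector $q\in\mathbb R_{\ge0}^P$ of subsidies on the shortlist, define
\[
v_j(q)=\max_{h\in P}\bigl(u_j(h)+q(h)\bigr),
\]
and let $D_j(q)\subseteq P$ be the set of houses that attain this maximum.
Agent $j$ is \emph{raised} at $q$ if $v_j(q)>v_j(0)$.
We call $q$ \emph{admissible} for $S\subseteq N$ if $|\bigcup_{j\in J}D_j(q)|>|J|$ for every nonempty set $J\subseteq S$ of raised agents.
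The zero vector is always admissible, and a vector that is admissible for $S$ is admissible for every subset of $S$.

The next lemma adapts the classical lattice and price-adjustment arguments for assignment markets \citep{shapley1971,demange1986}.
We write $q\vee q'$ for the coordinatewise maximum.

\begin{lemma}\label{lem:market}
Let $S\subseteq N$.
\begin{itemize}
\item[(a)] If $q$ is admissible for $S$ and $q'$ is admissible for $S'=\{j\in S: v_j(q')>v_j(q)\}$, then $q\vee q'$ is admissible for $S$.
\item[(b)] For each $t\ge0$, there is a coordinatewise greatest vector $q_S^t\in[0,t]^P$ that is admissible for $S$, and it depends continuously on $t$.
\item[(c)] If $X\subseteq P$ and $q_S^t(h)<t$ for all $h\in X$, then $D_j(q_S^t)$ meets $X$ for at least $|X|$ agents $j\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $j\in S$ be raised at $q\vee q'$.
If $j\in S'$, then she is raised at $q'$, we have $D_j(q')\subseteq D_j(q\vee q')$, and $q'>q$ on $D_j(q')$.
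Otherwise, she is raised at $q$, we have $D_j(q)\subseteq D_j(q\vee q')$, and $q\ge q'$ on $D_j(q)$.
The two cases involve disjoint sets of houses.
The inequality for a set $J$ thus follows by adding the inequalities for those of $J\cap S'$ and $J\setminus S'$ that are nonempty.

(b) If $q'$ is close enough to $q$, then $D_j(q')\subseteq D_j(q)$ for all $j$, and every agent who is raised at $q$ is raised at $q'$.
Hence a limit of admissible vectors is admissible.
Some admissible vector in $[0,t]^P$ therefore has the largest sum of coordinates, and by (a) it is the greatest one.

For continuity, let $q$ be admissible, let $\delta>0$, and put $q'(h)=\max\{q(h)-\delta,0\}$.
An agent $j$ who is raised at $q'$ is raised at $q$ and has $D_j(q)\subseteq D_j(q')$, so $q'$ is admissible.
It follows that $q_S^t(h)\le q_S^{t+\delta}(h)\le q_S^t(h)+\delta$ for all $h\in P$.

(c) Put $q=q_S^t$, and let $\Gamma(X)$ be the set of agents $j\in S$ for whom $D_j(q)$ meets $X$.
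Suppose that the claim fails, and take an inclusion-minimal counterexample $X$, so that $|\Gamma(X)|<|X|$.
Increase $q$ on $X$ by a common amount that is positive and sufficiently small.
The vector stays in $[0,t]^P$, and the best houses of an agent $j\in\Gamma(X)$ become $D_j(q)\cap X$.
Every other agent in $S$ keeps her utility and her best houses, which lie outside $X$.

Take a nonempty set $J\subseteq\Gamma(X)$, and let $Y=X\cap\bigcup_{j\in J}D_j(q)$.
If $Y=X$, then $|Y|>|\Gamma(X)|\ge|J|$.
Otherwise, the minimality of $X$ gives
\[
|X|-|Y|\ \le\ |\Gamma(X\setminus Y)|\ \le\ |\Gamma(X)|-|J|\ <\ |X|-|J|,
\]
and again $|Y|>|J|$.
The increased vector is thus admissible, contrary to the maximality of $q$.
\end{proof}

A \emph{menu} is a function $M:H\to\mathbb R_{\ge0}\cup\{-\infty\}$ that lists a subsidy for each house, where $-\infty$ means that the house is not offered.
Let $F_j(M)$ be the set of houses that maximize $u_j(h)+M(h)$.
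We call $M$ \emph{flexible} for $S$ if $|\bigcup_{j\in J}F_j(M)|>|J|$ for every nonempty $J\subseteq S$.
By Hall's theorem, the agents in $S$ can then be given distinct favorite houses even after any one house is taken away.
The same requirement appears in rent division with a secretive roommate \citep{frick2019}.

For an agent $i$ and $t\ge0$, define the menu
\[
M_i^t(h)=
\begin{cases}
q^t_{N-i}(h) & \text{if } h\in P;\\
0 & \text{if } h\notin P \text{ and } u_j(h)\le v_j(q^t_{N-i}) \text{ for all } j\ne i;\\
-\infty & \text{otherwise}.
\end{cases}
\]
Note that the best offer in this menu is worth exactly $v_j(q^t_{N-i})$ to each agent $j\ne i$.

\begin{lemma}\label{lem:stop}
There is a smallest $t_i\ge0$ such that $M_i^{t_i}$ is flexible for $N-i$, and it satisfies $t_i\le L$.
\end{lemma}

\begin{proof}
Let $t>L$.
Since $|P|>|N-i|$, Lemma~\ref{lem:market}(c) shows that $q^t_{N-i}(h)=t$ for some $h\in P$.
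All agents in $N-i$ are then raised, so admissibility implies that $M_i^t$ is flexible.
Moreover, for $j\ne i$ and $h\in H$, the set of $t$ with $h\in F_j(M_i^t)$ is closed, by Lemma~\ref{lem:market}(b).
The set of $t$ for which $M_i^t$ is flexible is obtained from these sets by finite unions and intersections, so it is closed too.
\end{proof}

Put
\[
q_i=q_{N-i}^{t_i},\qquad M_i=M_i^{t_i},\qquad V_i=\max_{h\in H}\bigl(u_i(h)+M_i(h)\bigr).
\]
The menu $M_i$ does not depend on $u_i$, and we have $V_i\ge v_i(q_i)\ge v_i(0)$.
We intend to give each agent $i$ a house in $F_i(M_i)$ with its listed subsidy.
It remains to show that this creates no envy, and that the houses can be chosen to be distinct.

\subsection{Compatibility of the Menus}

Both facts rely on the following comparison.
Inequalities between vectors or menus are coordinatewise.

\begin{lemma}\label{lem:compare}
Let $i\ne j$ and $t\ge t_j$.
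If $v_j(q^t_{N-i})\ge V_j$, then $M_j\le M_i^t$.
\end{lemma}

\begin{proof}
Put $q=q^t_{N-i}$.
The set of agents $k\ne i$ with $v_k(q_j)>v_k(q)$ does not contain $j$, so $q_j$ is admissible for it.
By Lemma~\ref{lem:market}(a), the vector $q\vee q_j\in[0,t]^P$ is admissible for $N-i$.
Hence $q_j\le q$.

Now suppose that a house $h\notin P$ is offered in $M_j$.
Then $u_k(h)\le v_k(q_j)\le v_k(q)$ for all $k\notin\{i,j\}$, and also $u_j(h)\le V_j\le v_j(q)$.
Thus $h$ is offered in $M_i^t$.
\end{proof}

\begin{lemma}\label{lem:noenvy}
For all $i,j\in N$ and $h\in H$, we have $u_j(h)+M_i(h)\le V_j$.
\end{lemma}

\begin{proof}
We may assume that $i\ne j$, and we must show that $v_j(q_i)\le V_j$.
It suffices to prove that $M_i^t$ is flexible for $N-i$ whenever $v_j(q^t_{N-i})>V_j$.
Indeed, this strict inequality fails at $t=0$.
If it held at $t_i$, then by continuity it would hold at some smaller $t$, contradicting the definition of $t_i$.

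So let $q=q^t_{N-i}$ satisfy $v_j(q)>V_j$, and define
\[
X=\{h\in P: q(h)>q_j(h)\},\qquad J=\{k\in N-i: v_k(q)>v_k(q_j)\}.
\]
Then $j\in J$.
Every $k\in J$ is raised at $q$ and has $D_k(q)\subseteq X$, so $|X|>|J|$ by admissibility.
On the other hand, if $k\ne j$ and $D_k(q_j)$ meets $X$, then $k\in(J-j)\cup\{i\}$.
There are at most $|J|<|X|$ such agents.
By Lemma~\ref{lem:market}(c), some $h\in X$ has $q_j(h)=t_j$, and so $t\ge q(h)>t_j$.
Lemma~\ref{lem:compare} now gives $M_j\le M_i^t$.

For $k\in J$, the set $D_k(q)$ is contained in $F_k(M_i^t)\cap X$.
For $k\in(N-i)\setminus J$, we have $k\ne j$ and $v_k(q)=v_k(q_j)$, so $F_k(M_j)$ is contained in $F_k(M_i^t)\setminus X$.
Since $q$ is admissible, every nonempty group of agents of the first kind has more favorite houses inside $X$ than it has members.
Since $M_j$ is flexible for $N-j$, the same holds outside $X$ for agents of the second kind.
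Hence $M_i^t$ is flexible for $N-i$.
\end{proof}

\begin{lemma}\label{lem:distinct}
There are distinct houses $a_1,\dots,a_n$ with $a_i\in F_i(M_i)$ for all $i\in N$.
\end{lemma}

\begin{proof}
Write $i\to j$ if the best offer in $M_i$ is worth exactly $V_j$ to agent $j$.
In particular, $i\to i$.
Lemmas~\ref{lem:compare} and~\ref{lem:noenvy}, respectively, give the following two properties.
\begin{itemize}
\item[(i)] If $i\to j$ and $t_i\ge t_j$, then $M_j\le M_i$.
\item[(ii)] If $M_j\le M_i$ and $j\to k$, then $i\to k$.
\end{itemize}

We claim that every nonempty $S\subseteq N$ contains an agent $j$ such that
\begin{equation}\label{eq:least}
M_j\le M_k\quad\text{for all $k\in S$ with $j\to k$}.
\end{equation}
We use induction on $|S|$.
Choose $i\in S$ with the largest $t_i$, and let $S'=\{k\in S-i: i\to k\}$.
If $S'$ is empty, take $j=i$.
Otherwise, take the agent $j$ that the induction hypothesis provides for $S'$.
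By (i), we have $M_j\le M_i$.
By (ii), every $k\in S$ with $j\to k$ lies in $S'\cup\{i\}$.
This proves \eqref{eq:least}.

By a second induction, we show that the agents $k$ in any set $S$ can be given distinct houses $a_k\in F_k(M_k)$.
For nonempty $S$, take $j$ as in \eqref{eq:least}, and let $J=\{k\in S: j\to k\}$.
Give $j$ any house in $F_j(M_j)$.
As $M_j$ is flexible for $N-j$, we can extend this choice to distinct houses $a_k\in F_k(M_j)$ for all $k\in J$.
For these agents, $u_k(a_k)+M_j(a_k)=V_k$ and $M_j\le M_k$, so $a_k\in F_k(M_k)$.
The agents in $S\setminus J$ receive houses by the induction hypothesis.

Suppose that $k\in J$ and $i\in S\setminus J$ were given the same house $h$.
By Lemma~\ref{lem:noenvy},
\[
u_k(h)+M_j(h)=V_k\ge u_k(h)+M_i(h).
\]
Hence $u_i(h)+M_j(h)\ge u_i(h)+M_i(h)=V_i$.
By Lemma~\ref{lem:noenvy} again, this means that $j\to i$, contradicting $i\notin J$.
\end{proof}

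\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $P$, consider the deterministic mechanism that selects houses as in Lemma~\ref{lem:distinct}, breaking ties in any fixed way, and pays $s_i=M_i(a_i)$.
Each agent receives a best offer from a menu that she cannot influence, so the mechanism is strategyproof.
It is envy-free by Lemma~\ref{lem:noenvy}, and $0\le s_i\le t_i\le L$ by Lemma~\ref{lem:stop}.

Choose $P$ uniformly among the $n$-element subsets of $H$, and fix a profile with at most $K$ house types.
Call a house \emph{rare} if fewer than $n$ houses have its type.
There are at most $nK$ rare houses, so $P$ contains one with probability at most $n^2K/m$.

Suppose that $P$ contains no rare house.
Every house whose type occurs in $P$ is offered in $M_i^0$ with zero subsidy.
Each of the $n-1$ agents $j\ne i$ therefore has at least $n$ favorite houses in $M_i^0$.
This menu is thus flexible for $N-i$, so $t_i=0$ for all $i$, and nothing is paid.
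In all other cases, the total subsidy is at most $nL$.
Its expectation is consequently at most $n^3LK/m$.
Finally, with integer utilities there are at most $(L+1)^n$ house types.
\end{proof}

\section{Conclusion}

We have determined, up to a constant factor in the exponent, how many houses a universally strategyproof and envy-free mechanism needs in order to reduce its expected subsidy to $1/n^2$.
For integer utilities up to $L\ge9$ and large $n$, the answer is $L^{\Theta(n)}$, whereas $O(n^2L)$ houses remove the need for subsidy when the utilities are known.

Several questions remain.
First, our lower bound uses strategyproofness in every realization, and we do not know whether polynomially many houses suffice for mechanisms that are only truthful in expectation.
Second, the bound of Theorem~\ref{thm:upper} relies on repeated house types.
It therefore leaves open whether the rate $m^{-\Theta(1/n)}$ suggested by Corollary~\ref{cor:real} can be attained for arbitrary real utilities.
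Finally, it would be interesting to treat $L\le8$ and to reduce the factor $\log^2m$ in Theorem~\ref{thm:lower}.
Because of this factor, for fixed $L$ and a target of constant total subsidy, we can show only that $2^{\Omega(\sqrt n)}$ houses are necessary.

\end{document}
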